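# Optimal Foraging, Learning and Foresight

Claude

*Autonomous unpublished manuscript*

A forager can learn when to leave a patch by using its own average reward rate so far as the leaving threshold. McNamara & Houston (1985) showed that this rule attains the best long-term rate when patches are drawn independently from a fixed distribution. We remove the probabilistic assumption and determine when the rule works on an individual sequence of depleting patches. We assume that mean travel times and best attainable rates stay away from zero and infinity, and that the depletion curves are bounded and continuous and tend to zero, all uniformly over patches. The rule is then asymptotically optimal if and only if some schedule of stays, drawn up with knowledge of the whole sequence, is asymptotically optimal. This happens exactly when the best rate in hindsight varies slowly. Under additional Lipschitz conditions, the long-term shortfall of the rule is at most a constant multiple of that of any such schedule, even when none is optimal. Both statements hold whether performance is assessed after a number of patches or after a period of time.

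## Introduction

The marginal value theorem (Charnov, 1976) tells a forager to leave a patch when its intake rate has fallen to the best long-term rate, $\gamma^*$. A newcomer does not know this rate, and Ollason (1980) questioned whether learning and optimal foraging can be reconciled. McNamara & Houston (1985) proposed that the animal replace $\gamma^*$ by the rate it has achieved so far. Their main result is that this estimate tends to $\gamma^*$ when patches are drawn independently from finitely many types. They give a direct proof for identical patches. For the general case they appeal to a theorem of McNamara (1985), which in its stated form requires patches to run out of food.

The same problem has since been studied in the scheduling of tasks (e.g. Neely, 2013; Boursier *et al.*, 2021). For independent, identically distributed tasks, Neely (2021) gave a related rule whose loss of rate after $n$ tasks is of order $n^{-1/2}$, or $(\log n)/n$ under strong concavity, and he proved matching lower bounds. Later rules give guarantees on each long block of tasks within which the distribution is fixed (Neely, 2024, 2026). In a related allocation problem with a known horizon, Balseiro *et al.* (2023) obtain asymptotic optimality for several classes of input, and a fixed fraction of the optimum for arbitrary input. These results give sufficient conditions for success, or bounds for the worst member of a class. They do not identify the individual environments in which a rule succeeds, or say whether anything could have done better where it fails.

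We borrow two ideas from other fields. Kulkarni & Horn (1996) and Wang *et al.* (1996) characterise the individual noise sequences for which a stochastic approximation converges to a fixed root. Our first result is in that spirit, although there need be no fixed root and the step sizes depend on the animal's behaviour. Hanneke (2021) studies prediction rules that are consistent whenever any rule is. We apply this standard to foraging, and allow the competitor to see the future.

We ask three questions. (a) On which sequences of patches does the rule approach the best rate? (b) When it fails, could a forager with complete foresight succeed? (c) If neither succeeds, how much larger is the loss of the learner? Under the conditions stated below, we find that (a) the best rate in hindsight must vary slowly, and this is enough; (b) it could not; and (c) the long-term loss is larger by at most a constant factor.

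## The Model Environment

The animal meets patches $1,2,\ldots$ in turn and does not return to them. After time $t$ on patch $n$ it gains reward at rate $r_n(t)$, where $r_n$ is finite, non-increasing and tends to zero. The journey to the next patch takes time $\tau_n\ge 0$. The sequence is fixed, but unknown to the animal. If it is generated at random, our results apply to each realisation that meets the conditions below.

A *schedule* is a sequence $s=(s_1,s_2,\ldots)$ of finite, non-negative stay times. It may be chosen with full knowledge of the environment. Fix $R_0,T_0>0$. It is convenient to suppose that the animal reaches the first patch at time $T_0$, holding reward $R_0$. The time and the reward on reaching patch $n+1$ are then

$$X_n^s=T_0+\sum_{i=1}^n(s_i+\tau_i),\qquad Y_n^s=R_0+\sum_{i=1}^n\int_0^{s_i}r_i(t)\,dt. \tag{1}$$

Let $F^s(T)$ be the reward held at time $T$. The best rate over $n$ patches and the best reward by time $T$ are

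$$\Gamma_n=\sup_s Y_n^s/X_n^s,\qquad V(T)=\sup_s F^s(T). \tag{2}$$

In these suprema a different schedule may be used for each $n$ or $T$. A single schedule therefore has *shortfalls*

$$\delta_n^s=\Gamma_n-Y_n^s/X_n^s,\qquad \varepsilon^s(T)=\{V(T)-F^s(T)\}/T. \tag{3}$$

For $\lambda>0$ let $t_n(\lambda)=\inf\{t\geq 0:r_n(t)\le\lambda\}$, and let $X_n(\lambda)$ be the value of $X_n^s$ when $s_i=t_i(\lambda)$ for all $i$. Put $S_n=T_0+\tau_1+\cdots+\tau_n$. We use three conditions.

**(A)** The sequences $S_n/(n+1)$ and $\Gamma_n$, $n\geq0$, are bounded away from zero and infinity. For each $\lambda>0$ the sequence $X_n(\lambda)/(n+1)$ is bounded.

**(B)** The functions $r_n$ have a common bound $\bar r$ and a common modulus of continuity, and $\sup_n r_n(t)\to0$ as $t\to\infty$.

**(C)** The functions $r_n$ have a common Lipschitz constant. For each $\lambda_0>0$, so do the functions $t_n$ on $[\lambda_0,\infty)$.

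Suppose, for example, that there are finitely many patch types, each with a continuous rate that is initially positive. Then (A) and (B) hold *for every order of the patches*, provided that $S_n/(n+1)$ stays away from zero and infinity. Condition (C) also holds if each rate has a bounded, continuous, strictly negative derivative.

The letters $c$ and $C$ denote positive constants that may change from line to line. They depend only on the bounds in whichever of (A)–(C) are assumed, and never on the schedule or the horizon.

## The Learning Rule

The rule of McNamara & Houston (1985) is the schedule given recursively by

$$s_n=t_n(\gamma_{n-1}),\qquad \gamma_n=Y_n/X_n,\qquad \gamma_0=R_0/T_0. \tag{4}$$

Quantities without a superscript always refer to this rule. Thus its shortfall is $\delta_n=\Gamma_n-\gamma_n$.

To compare schedules we charge $\lambda\geq0$ per unit time, as in the treatment of ratios by Dinkelbach (1967). The best net gain is

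$$H_n(\lambda)=\sup_s\,(Y_n^s-\lambda X_n^s)=R_0-\lambda S_n+\sum_{i=1}^n\int_0^\infty(r_i(t)-\lambda)^+dt. \tag{5}$$

The loss from a stay $u$ on patch $i$, and the total loss of a schedule, are

$$d_i(\lambda,u)=\sup_{v\ge0}\int_u^v(r_i(t)-\lambda)\,dt,\qquad D_n^s(\lambda)=\sum_{i=1}^n d_i(\lambda,s_i). \tag{6}$$

Both are non-negative. For $\lambda>0$ the supremum is attained at $v=t_i(\lambda)$. Whenever the terms are finite,

$$Y_n^s-\lambda X_n^s=H_n(\lambda)-D_n^s(\lambda). \tag{7}$$

For $0<\lambda<\mu$, comparing the schedules with thresholds $\lambda$ and $\mu$ shows that $H_n(\lambda)-H_n(\mu)$ lies between $(\mu-\lambda)X_n(\mu)$ and $(\mu-\lambda)X_n(\lambda)$. Hence $H_n$ is continuous and strictly decreasing, and its zero is $\Gamma_n$. It follows that

$$D_n^s(\Gamma_n)=X_n^s\,\delta_n^s, \tag{8}$$

$$S_n|\lambda-\Gamma_n|\le|H_n(\lambda)|\le X_n(\min\{\lambda,\Gamma_n\})\,|\lambda-\Gamma_n|. \tag{9}$$

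The first inequality in (9) also holds at $\lambda=0$. Finally, $r_i$ lies between $\lambda$ and $\mu$ at times between $t_i(\lambda)$ and $t_i(\mu)$, so that

$$d_i(\lambda,t_i(\mu))\le(\lambda-\mu)\{t_i(\mu)-t_i(\lambda)\}\qquad(\lambda,\mu>0). \tag{10}$$

## Learning with One Patch Type

A simple case shows why foresight need not guarantee optimality. Let every patch have rate $e^{-t}$, and let the travel times vary between two positive bounds. For $0<\lambda\le1$,

$$H_n(\lambda)=R_0-\lambda S_n+n\,g(\lambda),\qquad g(\lambda)=1-\lambda+\lambda\log\lambda. \tag{11}$$

In particular $\Gamma_n<1$ for large $n$. We have $d_i(\lambda,u)=g(\lambda)-\int_0^u(e^{-t}-\lambda)dt$ and $g''\ge1$. Thus for every stay $u$ and all $\lambda,\mu\in(0,1]$,

$$d_i(\lambda,u)+d_i(\mu,u)\ge g(\lambda)+g(\mu)-2g\!\left(\tfrac{\lambda+\mu}{2}\right)\ge\tfrac14(\lambda-\mu)^2. \tag{12}$$

Summing over the first $m$ patches and using (8), we find that for large $m\le n$

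$$X_m^s\delta_m^s+X_n^s\delta_n^s\ge\tfrac14\,m\,(\Gamma_m-\Gamma_n)^2.$$

If the best rate changes appreciably while the number of patches doubles, no schedule can do well at both horizons.

We therefore say that a sequence $x_n$ *varies slowly* if

$$\max_{n\le m\le2n}|x_m-x_n|\to0\quad\text{as }n\to\infty. \tag{13}$$

The factor 2 can be replaced by any constant greater than one. Every convergent sequence varies slowly, but a slowly varying sequence need not converge.

## Learning in the General Case

Our first result needs no continuity of the rates.

**Result 1.** *Assume (A). Then $\gamma_n$ varies slowly if and only if $\Gamma_n$ varies slowly, and in that case $\delta_n\to0$. In particular $\gamma_n$ converges if and only if $\Gamma_n$ converges, and the limits are equal.*

Appendix 1 shows that there are constants $a>0$ and $b\geq1$ with

$$2a\le\gamma_n\le\Gamma_n\le b/2\quad\text{for all }n. \tag{14}$$

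It also shows that, for some constant $\beta>0$, all $\lambda\in[a,b]$ and all $0\le m\le n$,

$$\frac{D_n(\lambda)}{X_n}\le C\left(\frac{m+1}{n+1}\right)^{\beta}+\frac{C}{m+1}\sum_{i=m+1}^n|\Gamma_{i-1}-\lambda|\,t_i(a). \tag{15}$$

The rule's own estimates do not appear on the right of (15). The proof of Result 1 now has two parts.

*Part 1. Proof that $\delta_n\to0$ if $\Gamma_n$ varies slowly*

Fix $0<\theta<1$, and put $\lambda=\Gamma_n$ and $m=\lfloor\theta n\rfloor$ in (15). By (8) the left side is $\delta_n$. By (A) we have $\sum_{i\le n}t_i(a)\le Cn$, so slow variation makes the last term tend to zero. Hence $\limsup\delta_n\le C\theta^\beta$, and $\theta$ is arbitrary.

*Part 2. Proof that $\delta_n\to0$ if $\gamma_n$ varies slowly*

Equations (9), (7) and (10) give

$$S_n\delta_n\le H_n(\gamma_n)=D_n(\gamma_n)\le\sum_{i=1}^n|\gamma_n-\gamma_{i-1}|\,t_i(a).$$

The terms with $i\le\theta n$ contribute at most $C\theta n$, and the others contribute $o(n)$. Again $\theta$ is arbitrary, so $\delta_n\to0$.

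In either case the two sequences differ by a quantity tending to zero, so both vary slowly. This completes the proof.

Result 1 contains the original convergence theorem. Let $(r_n,\tau_n)$ be any stationary ergodic sequence with $0<E(\tau_1)<\infty$. Suppose that patches contain food with positive probability, and that $E\int_0^\infty(r_1-\lambda)^+dt<\infty$ for every $\lambda>0$. The function

$$h(\lambda)=E\int_0^\infty(r_1(t)-\lambda)^+dt-\lambda E(\tau_1)$$

is continuous and strictly decreasing, and has a positive zero $\gamma^*$. By the ergodic theorem, with probability one $H_n(\lambda)/n\to h(\lambda)$ for all rational $\lambda>0$. Hence $\Gamma_n\to\gamma^*$. Since $t_i(\lambda)\le(2/\lambda)\int_0^\infty(r_i-\lambda/2)^+dt$, the same theorem gives the rest of (A). Thus $\gamma_n\to\gamma^*$ with probability one. Patches may be correlated, there may be infinitely many types, and they need not run out of food.

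## Rates of Convergence

The shortfall of the rule can be bounded after every patch by that of any competitor.

**Result 2.** *Assume (A), (B) and (C). For every schedule $s$ and every $n\ge1$,*

$$\delta_n\le C\left(\delta_n^s+\frac{1+\delta_1^s+\cdots+\delta_n^s}{n}\right). \tag{16}$$

*Consequently*

$$\limsup_{n\to\infty}\delta_n\le C\,\inf_s\,\limsup_{n\to\infty}\delta_n^s. \tag{17}$$

The proof rests on two inequalities, which are established in Appendices 2 and 3. The first concerns only the rule. For $\lambda\in[a,b]$,

$$D_n(\lambda)\le C\Big\{1+\sum_{i=0}^{n-1}(\Gamma_i-\lambda)^2\Big\}. \tag{18}$$

The second concerns only the competitor:

$$\sum_{i=0}^{n-1}(\Gamma_i-\Gamma_n)^2\le C\Big\{1+n\delta_n^s+\sum_{i=1}^n\delta_i^s\Big\}. \tag{19}$$

Putting $\lambda=\Gamma_n$ in (18), and using (8) and $X_n\ge cn$, gives (16). Inequality (17) follows on letting $n$ tend to infinity.

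If some schedule has shortfall $O(n^{-p})$ with $0<p<1$, then by (16) so does the rule. The animal need not know $p$.

The bound also gives rates for dependent patches. Suppose that a random environment satisfies (A)–(C) with non-random bounds, and that $E\{H_n(\gamma^*)^2\}=O(n^{2-p})$ for some fixed $\gamma^*>0$. By (8)–(10) the schedule $t_i(\gamma^*)$ has shortfall $O(H_n(\gamma^*)^2/n^2)$. Hence $E(\delta_n)$ is $O(n^{-p})$ if $0<p<1$, and $O((\log n)/n)$ if $p=1$. The last order is the one obtained by Neely (2021) under independence.

No rule without foresight can dispense with the sum in (16). The following statement, proved in Appendix 3, is a version of Neely's logarithmic lower bound for individual sequences.

**Result 3.** *Let all patches have rate $e^{-t}$, and fix $R_0$ and $T_0$. Consider any rule whose stay on patch $i$ is determined by $\tau_1,\ldots,\tau_{i-1}$. For each sufficiently large $n$ there are travel times in $[\frac12,\frac32]$ for which some schedule has $\delta_m^s\le C/m$ for all $m\geq1$, while the rule has shortfall at least $c(\log n)/n$ after $n$ patches.*

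## Optimal Learning

An animal may have a fixed period in which to forage, rather than a fixed number of patches. The benchmark $V(T)$ then allows a new advantage: knowing the deadline, a forager can hurry to reach good patches or linger to avoid a long journey. Nevertheless the two criteria agree about asymptotic optimality.

**Result 4.** *Assume (A) and (B). The following statements are equivalent.*

(a) *The rule has $\delta_n\to0$.*

(b) *Some schedule has $\delta_n^s\to0$.*

(c) *The rule has $\varepsilon(T)\to0$.*

(d) *Some schedule has $\varepsilon^s(T)\to0$.*

(e) *The sequence $\Gamma_n$ varies slowly.*

(f) *The sequence $\gamma_n$ varies slowly.*

Result 1 shows that (e) and (f) are equivalent and imply (a). Clearly (a) implies (b), and (c) implies (d). That (b) implies (e) is shown in Appendix 2, and that (d) implies (e) is shown in Appendix 4. It remains to deduce (c) from (e).

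By (B), the rule's stay and reward on any one patch are bounded. Thus if $X_{j-1}\le T<X_j$, then

$$F(T)\ge Y_j-C\ge\gamma_jT-C. \tag{20}$$

For any schedule $v$ with $X_{m-1}^v\le T<X_m^v$, and any $\lambda\ge a$, equation (5) gives

$$F^v(T)\le\lambda T+H_{m-1}(\lambda)+C, \tag{21}$$

because the net gain on patch $m$ is bounded. Here $m\le CT$, since $S_{m-1}\le T$, and $cT\le j\le CT$. Take $\lambda=\Gamma_j$. By (9),

$$|H_{m-1}(\Gamma_j)|\le Cm\,|\Gamma_{m-1}-\Gamma_j|,$$

and by slow variation this is $o(T)$ uniformly in $m\le CT$. Hence $V(T)\le\Gamma_jT+o(T)$. Since $\delta_j\to0$, comparison with (20) proves (c).

When the statements of Result 4 are false, the rule still cannot be greatly improved on. Appendix 5 proves the counterpart of (17) for a fixed period.

**Result 5.** *Assume (A), (B) and (C). Then*

$$\limsup_{T\to\infty}\varepsilon(T)\le C\,\inf_s\,\limsup_{T\to\infty}\varepsilon^s(T). \tag{22}$$

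Continuity cannot be omitted from Result 4. Let every patch have rate 2 on $[0,1)$, rate 1 on $[1,2)$ and rate 0 thereafter, and take $R_0=1$, $T_0=2$. Choose integers with $n_{k+1}>3n_k$ and $n_{k+1}/n_k\to\infty$. Let $\tau_i=\frac12$ for $n_k<i\le2n_k$, let $\tau_i=\frac32$ for $2n_k<i\le3n_k$, and let $\tau_i=1$ otherwise. Condition (A) holds. Put $U_n=\sum_{i\le n}(1-\tau_i)\ge0$. Every schedule with stays in $[1,2]$ has

$$Y_n^s-X_n^s=H_n(1)=U_n-1.$$

The schedule of unit stays has $\delta_n^s=0$ when $U_n\ge1$, and $\delta_n^s\le1/X_n^s$ otherwise. It therefore satisfies (b). The rule stays for two units when $U_{n-1}<1$ and for one unit otherwise. Hence $X_{2n_k}\sim9n_k/2$, against $7n_k/2$ for unit stays, while $U_{2n_k}=n_k/2$. It follows that $\gamma_{2n_k}\to10/9$ and $\Gamma_{2n_k}\to8/7$, so (a) fails.

## Following a Changing Environment

Return to the patches with rate $e^{-t}$. By (11), $\Gamma_n$ differs by $O(1/n)$ from a continuous, strictly decreasing function of $S_n/n$. The rule is therefore asymptotically optimal exactly when the mean travel time so far varies slowly. Three cases illustrate the possibilities.

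(a) If travel times are periodic, their mean converges and the rule is asymptotically optimal.

(b) If $\tau_n=2+\sin(\log\log(n+2))$, the mean varies slowly but has no limit. The estimate $\gamma_n$ never settles, and yet the rule is asymptotically optimal under both criteria.

(c) If $\tau_n=2+\sin(\log n)$, then

$$S_n/n=2+\tfrac12\{\sin(\log n)-\cos(\log n)\}+o(1),$$

which does not vary slowly. The rule is not asymptotically optimal, and neither is any other schedule.

A rule that discounts the past also produces a schedule. Under (A) and (B), discounting therefore cannot achieve asymptotic optimality in an environment where the undiscounted rule does not. Under (C) as well, it can reduce either long-term shortfall by at most a constant factor.

## Discussion

McNamara & Houston (1985) argued that a definition of optimal learning requires a prior distribution on environments. For asymptotic optimality under (A) and (B), one rule serves for every prior. It succeeds on each sequence on which any way of choosing stay times succeeds. Moreover, statement (f) of Result 4 involves only the animal's own estimates, so success can be expressed without reference to food that was left behind.

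The results have limits. The constants in (16), (17) and (22) depend on the bounds in (A)–(C), and we have not found their best values. Performance is accumulated from the start of foraging, so discounting may still be valuable when only recent intake matters. We have assumed that the current rate is observed exactly and that patches are not revisited. In particular we do not cover the random development within a patch that is allowed by McNamara (1985).

## APPENDIX 1

### Bounds on the Estimates

We assume (A) and prove (14) and (15). Here $s_i=t_i(\gamma_{i-1})$.

For (14) we need only a positive lower bound on $\gamma_n$. Let $q=\frac12\inf_n\Gamma_n$ and

$$P_n=R_0+\sum_{i=1}^n\int_0^\infty(r_i-q)^+dt=H_n(q)+qS_n.$$

By (9) and (A), $c_1(n+1)\le P_n\le C_1(n+1)$ for some constants $c_1,C_1>0$.

Suppose that $\gamma_n=\min(\gamma_0,\ldots,\gamma_n)<q/2$. Since $\gamma_0=\Gamma_0\geq 2q$, there is a last index $m<n$ with $\gamma_m>q$. For $i\leq n$ put $u_i=\int_0^{s_i}(r_i-\gamma_n)dt$. The integrand is non-negative. For $i\ge m+2$ we have $s_i\ge t_i(q)$, so that $u_i\ge\int_0^\infty(r_i-q)^+dt$. Also

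$$R_0+\sum_{i\le m}u_i\ge Y_m-\gamma_nX_m\ge qX_m/2\ge c(m+1).$$

Since $Y_n=\gamma_nX_n$, it follows that

$$\gamma_nS_n=R_0+\sum_{i\le n}u_i\ge c(m+1)+\max\{0,\;c_1(n+1)-C_1(m+2)\}.$$

According to whether $C_1(m+2)$ exceeds $c_1(n+1)/2$ or not, the first or the second term is at least a constant times $n+1$. Thus $\gamma_n\ge c$. The running minimum is therefore bounded away from zero, which proves (14). In particular

$$c(n+1)\le X_n\le X_n(a)\le C(n+1). \tag{A1.1}$$

Now fix $\lambda\in[a,b]$, and write $w_n=D_n(\lambda)/X_n$ and $\eta_n=H_n(\lambda)/X_n$. By (7) and (9),

$$\gamma_n-\lambda=\eta_n-w_n,\qquad|\eta_n|\le C|\Gamma_n-\lambda|,\qquad0\le w_n\le C. \tag{A1.2}$$

Using (10) and then (A1.2), we obtain

$$\begin{aligned}X_n(w_n-w_{n-1})&=d_n(\lambda,s_n)-w_{n-1}(s_n+\tau_n)\\&\le(w_{n-1}-\eta_{n-1})\{s_n-t_n(\lambda)\}-w_{n-1}(s_n+\tau_n)\\&=-\eta_{n-1}\{s_n-t_n(\lambda)\}-w_{n-1}\{t_n(\lambda)+\tau_n\}.\end{aligned}$$

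Both $s_n$ and $t_n(\lambda)$ lie in $[0,t_n(a)]$. Hence

$$w_n\le(1-\tau_n/X_n)\,w_{n-1}+|\eta_{n-1}|\,t_n(a)/X_n. \tag{A1.3}$$

By (A) and (A1.1) there is $\beta>0$ with $\beta X_i\le S_{i-1}$ for all $i\geq1$. Then $\tau_i/X_i\ge\beta\log(S_i/S_{i-1})$, and so

$$\prod_{i=m+1}^n(1-\tau_i/X_i)\le(S_m/S_n)^\beta\le C\left(\frac{m+1}{n+1}\right)^\beta.$$

Iterating (A1.3) from $m$ to $n$, and using (A1.1) and (A1.2), gives (15).

## APPENDIX 2

### The Cost of Serving Two Horizons

We assume (A) and (B). There is a constant $K$ such that a stay $u$ on any patch yields at most $au/2+K$.

Suppose that a schedule has $Y_m^s/X_m^s\ge a$, where $m\geq1$. For $t_0>0$ let $N$ be the number of $i\le m$ with $s_i\ge t_0$. Then

$$\tfrac12aX_m^s\le R_0+KN+\bar r\,t_0m.$$

Since $X_m^s\ge S_m\ge cm$, we can fix $t_0>0$ and $m_0\ge2$, independently of $s$, so that

$$m\ge m_0\ \text{ and }\ Y_m^s/X_m^s\ge a\quad\Rightarrow\quad X_m^s\le Cm\ \text{ and }\ N\ge cm. \tag{A2.1}$$

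Choose a positive non-decreasing function $\sigma$ such that no $r_i$ changes by more than $y$ in a time $\sigma(y)$. Put

$$\psi(y)=\tfrac12\,y\min\{t_0,\sigma(y/2)\},\qquad\psi(0)=0.$$

This function is strictly increasing. Under (C) we take $\sigma(y)$ proportional to $y$, so that $cy^2\le\psi(y)\le Cy^2$ on $[0,b]$.

We claim that

$$d_i(\lambda,u)\ge\psi(|r_i(u)-\lambda|)\qquad(u\ge t_0,\ \lambda\ge0). \tag{A2.2}$$

Let $y=|r_i(u)-\lambda|>0$. In (6), move $v$ away from $u$ by $\min\{t_0,\sigma(y/2)\}$, forwards if $r_i(u)>\lambda$ and backwards otherwise. On this interval $r_i-\lambda$ keeps its sign and has size at least $y/2$. This proves the claim.

One of any two numbers $\lambda,\mu\geq0$ is at least $|\lambda-\mu|/2$ from $r_i(s_i)$. Under the hypotheses of (A2.1) we therefore have

$$D_m^s(\lambda)+D_m^s(\mu)\ge c\,m\,\psi(|\lambda-\mu|/2). \tag{A2.3}$$

It follows that, for every schedule and all $m_0\le m\le n$,

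$$\psi(|\Gamma_m-\Gamma_n|/2)\le C\{\delta_m^s+(n/m)\,\delta_n^s\}. \tag{A2.4}$$

Indeed, if either shortfall exceeds $a$, this holds because the left side is bounded. Otherwise (A2.1) applies at both horizons, and we use (A2.3), the inequality $D_m^s\le D_n^s$, and (8). Taking $n\le2m$ in (A2.4) shows that (b) implies (e) in Result 4.

We now add (C) and prove (19), by a dyadic argument of the kind used for Hardy's inequality (Hardy *et al.*, 1934). We may suppose that $n\ge2m_0$, since otherwise the left side of (19) is bounded. Let $J$ be the largest integer with $n2^{-J}\ge m_0$. For $1\le j\le J$ let $I_j$ be the set of integers in $(n2^{-j},n2^{1-j}]$. Its size is within a factor of two of $n2^{-j}$. The indices below these blocks contribute a bounded amount to (19).

Let $n_j$ minimise $\delta_i^s$ on $I_j$, put $n_0=n$, and write $x_j=\delta_{n_j}^s$. Then

$$\sum_{j=1}^Jn2^{-j}x_j\le2\sum_{i=1}^n\delta_i^s.$$

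Since $n_j\le n_{j-1}\le4n_j$, inequality (A2.4) gives $(\Gamma_{n_j}-\Gamma_{n_{j-1}})^2\le C(x_j+x_{j-1})$. By the Cauchy–Schwarz inequality,

$$(\Gamma_{n_j}-\Gamma_n)^2\le C\sum_{l=1}^j(3/2)^{j-l}(x_l+x_{l-1}).$$

Multiplying by $n2^{-j}$ and summing over $j$, we obtain

$$\sum_{j=1}^Jn2^{-j}(\Gamma_{n_j}-\Gamma_n)^2\le C\sum_{l=1}^Jn2^{-l}(x_l+x_{l-1})\le C\Big\{n\delta_n^s+\sum_{i=1}^n\delta_i^s\Big\}.$$

For $i\in I_j$, inequality (A2.4) also gives $(\Gamma_i-\Gamma_{n_j})^2\le C\delta_i^s$. Together these two bounds prove (19).

## APPENDIX 3

### The Cost of Learning

We first prove (18), assuming (A)–(C). Let $Q$ be the expression in braces in (18). We use the notation of Appendix 1 and write $D_j$ for $D_j(\lambda)$. Put $N=\lceil MQ\rceil$, where $M>1$ is a constant to be chosen. If $n\le N$, then $D_n=w_nX_n\le CMQ$ and there is nothing more to prove.

Suppose that $n>N$. Apply (15) at horizon $N$ with $m=\lfloor M^{-1/4}N\rfloor$. The times $t_i(a)$ are bounded by (B), so the Cauchy–Schwarz inequality gives

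$$w_N\le CM^{-\beta/4}+CM^{1/4}\sqrt{Q/N}\le C(M^{-\beta/4}+M^{-1/4}). \tag{A3.1}$$

By (10) and (C), the loss on patch $i+1$ is at most $C(\gamma_i-\lambda)^2\le 2C(\eta_i^2+w_i^2)$. Hence there are constants $C_1,C_2$, independent of $M$, such that

$$D_j\le D_N+C_1Q+C_2\sum_{i=N}^{j-1}\frac{D_i^2}{(i+1)^2}\qquad(N\le j\le n). \tag{A3.2}$$

Let $W=2(D_N+C_1Q)$. Then $W/N\le C(w_N+1/M)$. By (A3.1) we can fix $M$ so large that $C_2W/N\le\frac12$.

If $D_i\le W$ for $N\le i<j$, then (A3.2) gives $D_j\le W/2+C_2W^2/N\le W$. By induction,

$$D_n\le W\le N/(2C_2)\le CQ.$$

This proves (18).

We turn to Result 3. Let $\xi_1,\xi_2,\ldots$ be independent fair signs, and set

$$\tau_i=1+\tfrac15\sum_{j\ge1:\;2^j\le i}\xi_j2^{-j/2}.$$

These times lie in $[\frac12,\frac32]$, so (A)–(C) hold with bounds that do not depend on the signs. The times tend to a limit $\tau_\infty$, with $|\tau_i-\tau_\infty|\le Ci^{-1/2}$.

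Let $\lambda^*\in(0,1)$ solve $g(\lambda^*)=\lambda^*\tau_\infty$. By (11), $|H_m(\lambda^*)|\le C\sqrt m$, and so $|\Gamma_m-\lambda^*|\le Cm^{-1/2}$ by (9). By (8) and (10), the schedule with threshold $\lambda^*$ has shortfall at most $C/m$.

Now let $s$ be the schedule produced by the given rule, and fix $n$ so large that $\Gamma_n<1$ for all choices of the signs. If $2^{j+1}\le n$, reversing $\xi_j$ changes $S_n$ by at least $n2^{-j/2}/5$. By (11) and (9) it changes $\Gamma_n$ by at least $c2^{-j/2}$. It does not change $s_i$ for $i<2^j$. Pairing the two values of $\xi_j$ and using (12), we find that

$$E\min\{1,d_i(\Gamma_n,s_i)\}\ge c\,2^{-j}\qquad(2^{j-1}\le i<2^j).$$

The sum of these expectations over $i\le n$ is at least $c\log n$. Moreover

$$\delta_n^s\ge\frac cn\sum_{i=1}^n\min\{1,d_i(\Gamma_n,s_i)\}.$$

This is immediate if $\delta_n^s>a$, and otherwise follows from (A2.1) and (8). Hence $E(\delta_n^s)\ge c(\log n)/n$, and some choice of signs has the required property.

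## APPENDIX 4

### Schedules that Do Well over Fixed Periods

We assume (A) and (B), and fix $0<\theta\le\frac12$. We show that a sufficiently small constant $c_\theta>0$ has the following property. Suppose that $0<y\le1$ and

$$\limsup_{T\to\infty}\varepsilon^s(T)<\rho,\qquad\text{where }\rho=c_\theta\psi(y). \tag{A4.1}$$

Then there are numbers $\mu_n\ge0$ such that, for all large $n$,

$$D_n^s(\mu_n)\le C\rho n, \tag{A4.2}$$

$$|Z(T)-Z(T')|\le C\{y|T-T'|+\rho n\}\qquad(X_k^s\le T,T'\le X_n^s), \tag{A4.3}$$

$$|\Gamma_m-\mu_n|\le Cy\qquad(n/2\le m\le n). \tag{A4.4}$$

Here $k=\lceil\theta n\rceil$ and $Z(T)=F^s(T)-\mu_nT$. The constants do not depend on $s$ or $y$, although the meaning of "large $n$" may.

If $\varepsilon^s(T)\to0$, then (A4.1) holds for every $y$. Inequality (A4.4) then shows that (d) implies (e) in Result 4.

*Part 1. Proof of (A4.2)*

By (20), $V(T)\ge2aT-C$. Taking $c_\theta\psi(1)\le a/2$, we see that $Y_m^s/X_m^s\ge a$ for all large $m$, so that (A2.1) applies.

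Consider maximising $\sum_{i\le n}\int_0^{v_i}r_i\,dt$ over $v_i\ge0$, subject to $\sum_{i\le n}v_i\le\sum_{i\le n}s_i$. The objective is concave, and $v=0$ satisfies the constraint strictly. There is therefore a Lagrange multiplier $\mu_n\ge0$ (Rockafellar, 1970, Theorem 28.2). That is, the maximum equals

$$\mu_n\sum_{i\le n}s_i+\sum_{i\le n}\sup_{v\ge0}\int_0^v(r_i-\mu_n)\,dt=Y_n^s-R_0+D_n^s(\mu_n).$$

The maximising stays are completed by time $X_n^s$. Hence

$$D_n^s(\mu_n)\le V(X_n^s)-Y_n^s\le\rho X_n^s\le C\rho n.$$

*Part 2. Proof of (A4.3)*

By (A2.1), at least $ck$ of the first $k$ stays have length $t_0$ or more. By (A2.2) and (A4.2), at most $Cc_\theta n$ of these end at a rate differing from $\mu_n$ by more than $y$. If $c_\theta$ is small enough, the remainder form a set $I$ with $|I|\ge c\theta n$.

Let $\ell=\min\{t_0,\sigma(y/2)\}=2\psi(y)/y$, and suppose first that $|T-T'|\le|I|\ell$. Add $(T-T')/|I|$ to each stay in $I$. The stays remain non-negative, and throughout the time added or removed the rate is within $2y$ of $\mu_n$. At time $T$ the new schedule is where the old one was at time $T'$. Thus

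$$F^s(T)+\rho T\ge V(T)\ge F^s(T')+\mu_n(T-T')-2y|T-T'|.$$

Exchanging $T$ and $T'$ gives

$$|Z(T)-Z(T')|\le2y|T-T'|+C\rho n.$$

A general interval can be divided into at most $1+|T-T'|/(|I|\ell)$ steps of this kind. Since $\rho n/(|I|\ell)\le Cc_\theta y/\theta$, taking $c_\theta\le\theta$ gives (A4.3).

*Part 3. Proof of (A4.4)*

For $n/2\le m\le n$, inequalities (A2.3) and (A4.2) give $\psi(|\mu_m-\mu_n|/2)\le Cc_\theta\psi(y)$. For small $c_\theta$ it follows that

$$|\mu_m-\mu_n|\le2y. \tag{A4.5}$$

Let $z_n=|Y_n^s-\mu_nX_n^s|$. Since $\rho\le Cy$, inequalities (A4.3) and (A4.5) give

$$z_n\le z_{\lceil n/2\rceil}+Cyn$$

for all large $n$. Iterating, we obtain $z_n\le Cyn$ for all large $n$.

By (7) and (A4.2), $|H_n(\mu_n)|\le Cyn$. Hence $|\Gamma_n-\mu_n|\le Cy$ by (9). Applying this at $m$ and using (A4.5) proves (A4.4).

## APPENDIX 5

### Comparison over a Fixed Period

We assume (A)–(C) and prove Result 5. For large $T$ choose a schedule $v$ with $F^v(T)\ge V(T)-1$, and define $j$ and $m$ as in (20) and (21). Both are at most $CT$, and $j\ge cT$. Since

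$$2aT-C\le F^v(T)\le R_0+aT/2+Km,$$

we also have $m\ge cT$. We can therefore fix constants $C_0$ and $\theta\leq\frac12$ so that, with $n=\lceil C_0T\rceil$ and $k=\lceil\theta n\rceil$, both $j$ and $m$ lie in $(k,n]$ for all large $T$.

We show that there is a constant $y_0>0$ such that, whenever $y\le y_0$ and some schedule $s$ satisfies (A4.1),

$$\limsup_{T\to\infty}\varepsilon(T)\le Cy^2. \tag{A5.1}$$

This suffices, because $\psi(y)\ge cy^2$ and $\varepsilon(T)$ is bounded. Below, $T$ is large, so that additive constants can be absorbed in $Cy^2n$.

Write $\mu=\mu_n$. By (A4.4) and (14), $\mu\in[3a/2,b]$ if $y_0$ is small. Repeated use of (A4.4) gives

$$|\Gamma_i-\mu|\le Cy\{1+\log(n/i)\}$$

for all $i\le n$ beyond some fixed index. Thus (18) gives $D_n(\mu)\le Cy^2n$. By (A4.2), $D_n^s(\mu)$ satisfies the same bound.

Applying (7), (10) and (C) to the schedule with threshold $\mu$ shows that, for $i\le n$ and $\lambda\ge a$,

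$$H_i(\lambda)\le H_i(\mu)-(\lambda-\mu)X_i(\mu)+Cn(\lambda-\mu)^2. \tag{A5.2}$$

Let $u$ denote either $s$ or the rule. Then for $i\le n$,

$$|Y_i^u-\mu X_i^u-H_i(\mu)|\le Cy^2n,\qquad|X_i^u-X_i(\mu)|\le Cyn. \tag{A5.3}$$

The first bound follows from (7). The second follows from the first on combining $Y_i^u-\lambda X_i^u\le H_i(\lambda)$ with (A5.2) at $\lambda=\mu\pm y$.

Inequalities (A4.3) and (A5.3) give a constant $C_1$ such that

$$|H_{m-1}(\mu)-H_j(\mu)|\le C_1y\,|X_{m-1}(\mu)-X_j(\mu)|+Cy^2n. \tag{A5.4}$$

During the $j$th journey of the schedule $s$, the function $Z$ falls by $\mu\tau_j$. Thus (A4.3) gives $(\mu-Cy)\tau_j\le Cy^2n$, and hence $\tau_j\le Cy^2n$ for small $y_0$. The rule's stays are bounded, so $|T-X_j|\le Cy^2n$. By (A5.3),

$$|T-X_j(\mu)|\le Cyn. \tag{A5.5}$$

Now take $\lambda=\mu\pm C_1y$, with the sign chosen so that $(\lambda-\mu)\{T-X_{m-1}(\mu)\}\le0$. For small $y_0$ we have $\lambda\geq a$. Using (21), (A5.2), (A5.4) and (A5.5) in turn, we obtain

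$$\begin{aligned}V(T)&\le\mu T+H_{m-1}(\mu)-C_1y\,|T-X_{m-1}(\mu)|+Cy^2n\\&\le\mu T+H_j(\mu)+C_1y\,|T-X_j(\mu)|+Cy^2n\\&\le\mu T+H_j(\mu)+Cy^2n.\end{aligned}$$

On the other hand, (20), (A5.3) and $X_j>T$ give

$$F(T)\ge Y_j-C\ge\mu T+H_j(\mu)-Cy^2n.$$

Subtracting and dividing by $T$ proves (A5.1), and hence Result 5.
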